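\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\dn}{\partial_{\bm n}}
\newcommand{\sD}{\mathscr D}
\newcommand{\sE}{\mathscr E}
\newcommand{\sP}{\mathscr P}
\newcommand{\sR}{\mathscr R}

\title{A short proof of boundary output feedback stabilization for globally
Lipschitz heat equations, with a nonlinear sampled feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the output feedback stabilization of a heat equation with a
globally Lipschitz nonlinearity on a smooth bounded domain. The control acts on
a boundary set of positive measure, and the state is measured on the interfaces
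of a sufficiently fine partition. Liu, Zhou, Han and Peng stated that an
observer-based feedback stabilizes this system for every Lipschitz constant in
dimensions up to three. We show that their linear gain fails to do so, so their
theorem cannot be proved as printed. We prove its conclusions in every
dimension, with the same hypotheses, observer and actuators, for a different
finite-dimensional feedback, which is nonlinear, globally Lipschitz and
periodically sampled. The proof rests on one weighted integration by parts and
the Banach fixed point theorem. Control sets with empty interior need a second
weight, given in an appendix. Whether some other static linear gain works is
left open.
\end{abstract}

\section{Introduction}

\subsection{Background}

Boundary feedback for parabolic equations is often built from finitely many
eigenmodes. Barbu \cite{Barbu} and Munteanu \cite{Munteanu} treated
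multidimensional domains in this way, using the normal derivatives of the
eigenfunctions as actuators. For semilinear equations on an interval, Katz and
Fridman \cite{KF} and Lhachemi and Prieur \cite{LP} obtained global boundary
stabilization under conditions that limit the size of the nonlinearity. Liu,
Zhou, Han and Peng \cite{LZHP} introduced an observer for multidimensional
semilinear equations. Their main result, Theorem~7 of \cite{LZHP}, asserts that
a particular linear feedback of this observer stabilizes the plant however large
the Lipschitz constant is.

In open-loop control, large Lipschitz constants are well understood when the
control region is open. Fabre, Puel and Zuazua \cite{FPZ} proved approximate
controllability, and Fursikov and Imanuvilov \cite{FI} proved null
controllability by Carleman estimates. The works closest to our method are those
of Hern\'andez-Santamar\'ia, Le Balc'h and Peralta \cite{HLP} and of Ervedoza,
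Lemoine and M\"unch \cite{ELM}, where a large Carleman parameter turns the
nonlinear control problem into a contraction. We borrow this idea. From Badra,
Ervedoza and Guerrero \cite{BEG} we take the idea of a weight that is steep, but
not singular, at the initial time. Reducing a control to finitely many
dimensions by compactness, and repeating it on successive intervals, appears in
\cite{BRS}. Observation from measurable sets is studied in \cite{AEWZ} for the
free heat equation, and in \cite{WZ} for bounded potentials and interior sets.
No controllability, observability or unique continuation theorem is used below.

\subsection{Problem formulation}

The setting is that of \cite{LZHP}. Let $\Omega\subset\mathbb R^d$, $d\ge1$, be
smooth, bounded and connected. Let $\Gamma_1\subset\partial\Omega$ have positive
surface measure, and put $\Gamma_2=\partial\Omega\setminus\Gamma_1$. The plant is
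\begin{equation}\label{plant}
\begin{cases}
\partial_t z=\Delta z+f(z) &\text{in }\Omega\times(0,\infty),\\
z=U\ \text{ on }\Gamma_1,\qquad z=0\ \text{ on }\Gamma_2,\\
z(0)=z^0\in L^2(\Omega).
\end{cases}
\end{equation}
The known function $f:\mathbb R\to\mathbb R$ has Lipschitz constant $L>0$, and
$f(0)=0$. We cut $\Omega$ into disjoint Lipschitz subdomains
$\Omega_1,\dots,\Omega_M$, whose closures cover $\Omega$, such that
\begin{equation}\label{volume}
\max_i\operatorname{Vol}_d(\Omega_i)<C_d^{-1}\Big(\frac{d}{L(d+2)}\Big)^{d/2},
\qquad C_d=\frac{(4\pi)^{-d/2}}{\Gamma(d/2+1)}.
\end{equation}
The measurement $h$ is the trace of $z$ on the interfaces
$\Omega\cap\partial\Omega_i\cap\partial\Omega_j$, $i\ne j$. The task is to
compute $U$ from $h$ so that $z$ decays exponentially for every $z^0$.

\subsection{Novelties and Contributions}

\begin{itemize}
\item[(1)] Theorem~7 of \cite{LZHP} is false as printed. On every domain there
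are a linear $f$ and initial data for which its feedback fails to stabilize
\eqref{plant}, whatever the tuning parameters (Proposition~\ref{counter}). The
feedback law therefore has to be changed.

\item[(2)] Under the hypotheses above we prove well-posedness and global
exponential decay, for all $L$ and all $d$, at the rate of the observer
(Theorem~\ref{main}). As in \cite{LZHP}, the feedback reads $N$ modes of the
observer and acts through the normal derivatives of $N$ eigenfunctions. Unlike
that of \cite{LZHP}, it is nonlinear and periodically sampled. We do not obtain
a static linear gain.

\item[(3)] The proof needs no eigenvalue asymptotics, Rellich bounds or matrix
estimates. It is also simpler than the route through null controllability. Our
weight is a function of $x$ times a function of $t$ and has no singularity, so
no mixed space--time terms arise. The control comes from an orthogonal
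projection, and its cost is never estimated.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:obs} treats the observer. Section~\ref{sec:control} constructs
the feedback and proves the main theorem. Section~\ref{sec:ex} contains the
counterexample, and Section~\ref{sec:end} concludes. The appendix is needed only
when $\Gamma_1$ has empty interior in $\partial\Omega$.

\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and
norm of $L^2(\Omega)$, and $\|\cdot\|_G$ for the $L^2$ norm on another set $G$.
Given $T>0$, we put $Q=\Omega\times(0,T)$ and
$\Sigma=\partial\Omega\times(0,T)$. The outward unit normal is $\bm n$, surface
measure is $\sigma$, and $\Phi''$ is the Hessian of $\Phi$. The Dirichlet
eigenvalues of $-\Delta$ in $\Omega$ are $\lambda_1\le\lambda_2\le\cdots$, with
orthonormal eigenfunctions $\phi_j$. The orthogonal projection onto
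$\operatorname{span}\{\phi_1,\dots,\phi_N\}$ is $P_N$. For $y\in L^2(\Omega)$ we
set $y_j=\langle y,\phi_j\rangle$ and $\bm y_s=(y_1,\dots,y_N)^\top$. Constants
$C$ may change from line to line.

\section{State Estimation}\label{sec:obs}

\subsection{Preliminaries}

Besides standard $L^2$ regularity and Sobolev trace theorems, we quote three
facts.

\begin{proposition}\label{facts}
Let $G\subset\mathbb R^d$ be bounded and open.
\begin{itemize}
\item[(1)] \emph{(Berezin--Li--Yau inequality \cite{LY}.)} The first Dirichlet
eigenvalue of $G$ satisfies
$\lambda_1(G)\ge\frac d{d+2}\,(C_d\operatorname{Vol}_d(G))^{-2/d}$.

\item[(2)] \emph{(\cite[Section 3.3]{Henry}.)} Let
$F:[0,\infty)\times L^2(G)\to L^2(G)$ be continuous, uniformly Lipschitz in its
second variable, and locally Lipschitz for $t>0$. Then the Dirichlet problem
$\dot w=\Delta w+F(t,w)$, $w(0)=w^0\in L^2(G)$, has a unique mild solution. It
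is classical: it lies in $C([0,\infty);L^2(G))\cap C^1((0,\infty);L^2(G))$, and
in the domain of the Dirichlet Laplacian for $t>0$.

\item[(3)] \emph{(\cite[Lemma 1.1]{FI}.)} If $G$ is smooth and connected and
$G_0\Subset G$ is open and nonempty, there is $\eta\in C^2(\overline G)$ with
$\eta>0$ in $G$, $\eta=0$ on $\partial G$, and $\nabla\eta\ne0$ on
$\overline G\setminus G_0$.
\end{itemize}
\end{proposition}

Let $\sD:L^2(\Gamma_1)\to L^2(\Omega)$ be the harmonic lifting. It is the
bounded operator defined by
\begin{equation}\label{lift}
\langle\sD\alpha,\Delta\psi\rangle=\int_{\Gamma_1}\alpha\,\dn\psi\,d\sigma,
\qquad \psi\in H^2(\Omega)\cap H^1_0(\Omega).
\end{equation}
Call $U\in C^1([0,\infty);L^2(\Gamma_1))$ \emph{admissible} if $U(0)=0$ and
$\dot U$ is locally Lipschitz. For such $U$, the substitution $p=z-\sD U$ turns
\eqref{plant} into
\begin{equation}\label{lifted}
\dot p=\Delta p+f(p+\sD U)-\sD\dot U,\qquad p|_{\partial\Omega}=0,\qquad p(0)=z^0.
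\end{equation}
By Proposition~\ref{facts}(2) this has a unique classical solution, and we call
$z=p+\sD U$ the classical solution of \eqref{plant}.

\subsection{Observer Design}

Written without the lifting, the observer of \cite{LZHP} is
\begin{equation}\label{observer}
\partial_t\hat z=\Delta\hat z+f(\hat z)\ \text{ in }\Omega_i,\qquad
\hat z=z\ \text{ on }\partial\Omega_i\quad(1\le i\le M),\qquad
\hat z(0)=\hat z^0\in L^2(\Omega).
\end{equation}
The boundary condition means that the error $\epsilon=z-\hat z$ lies in
$H^1_0(\Omega_i)$ for $t>0$. It involves only known data, because $z$ equals
$h$, $U$ or $0$ on $\partial\Omega_i$. The next result is
\cite[Theorem 2]{LZHP}; we include a proof.

\begin{theorem}\label{obs}
Under \eqref{volume}, the number $\kappa=\min_i\lambda_1(\Omega_i)-L$ is
positive, system \eqref{observer} has a unique solution, and
$\|\epsilon(t)\|\le e^{-\kappa t}\|z^0-\hat z^0\|$.
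\end{theorem}

\begin{proof}
Proposition~\ref{facts}(1) and \eqref{volume} give $\kappa>0$. On $\Omega_i$,
system \eqref{observer} is the Dirichlet problem
$\dot\epsilon=\Delta\epsilon+f(z)-f(z-\epsilon)$, to which
Proposition~\ref{facts}(2) applies. Multiplying by $\epsilon$ gives
$\frac12\frac d{dt}\|\epsilon\|_{\Omega_i}^2\le-\kappa\|\epsilon\|_{\Omega_i}^2$.
Integrate and sum over $i$.
\end{proof}

\section{Controller Design}\label{sec:control}

Section~\ref{sec:weight} proves a weighted inequality for the backward heat
operator. Section~\ref{sec:state} uses it to shrink the state over one period,
and Section~\ref{sec:output} closes the loop.

\subsection{Preliminaries}\label{sec:weight}

Put $\sP=\partial_t+\Delta$ and
\[
X_T=\{\psi\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega)):\ \psi(T)=0\}.
\]
The operator $\sP$ maps $X_T$ onto $L^2(Q)$.

\begin{lemma}\label{weight}
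For all $\delta,\mu>0$ there is a continuous function $\rho$ on
$\overline\Omega\times[0,\infty)$, with $e^{\mu t}\rho$ bounded above and below
by positive constants, such that
\[
\|\rho\psi\|_Q\le\delta\,\|\rho\,\sP\psi\|_Q
\]
for every $T>0$ and every $\psi\in X_T$ with $\dn\psi=0$ on $\Gamma_1\times(0,T)$.
\end{lemma}

\begin{proof}
\emph{Step 1: integration by parts.} Let $\psi\in X_T$ and
$\Phi,q\in C^\infty(\overline\Omega)$, with $q\ge0$ on the support of $\psi$.
Take any $a\ge\max(|\nabla\Phi|^2+q)$ and define $b$ by
\[
b(0)=0,\qquad b'(t)=\max\{a-t,\,-\mu\}.
\]
Then $b(t)+\mu t$ is bounded on $[0,\infty)$. With $v=e^{\Phi+b}\psi$ and
$V=|\nabla\Phi|^2+q-b'$, we have $e^{\Phi+b}\sP\psi=S_1v+S_2v$, where
\[
S_1v=\Delta v+Vv,\qquad S_2v=\partial_tv-2\nabla\Phi\cdot\nabla v-(\Delta\Phi+q)v.
\]
Since $v$ vanishes on $\Sigma$ and at $t=T$, the terms of $2\iint_QS_1v\,S_2v$ are
\begin{align*}
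2\iint_Q(\Delta v+Vv)\,\partial_tv
 &=\int_\Omega\big(|\nabla v|^2-Vv^2\big)\Big|_{t=0}+\iint_Qb''v^2,\\
-4\iint_Q\Delta v\,\nabla\Phi\cdot\nabla v
 &=\iint_Q\big(4\Phi''(\nabla v,\nabla v)-2\Delta\Phi\,|\nabla v|^2\big)
   -2\iint_\Sigma\dn\Phi\,|\dn v|^2,\\
-2\iint_Q(\Delta\Phi+q)\,v\,\Delta v
 &=\iint_Q\big(2(\Delta\Phi+q)|\nabla v|^2-v^2\Delta(\Delta\Phi+q)\big),\\
-2\iint_QVv\,\big(2\nabla\Phi\cdot\nabla v+(\Delta\Phi+q)v\big)
 &=2\iint_Q(\nabla\Phi\cdot\nabla V-qV)\,v^2.
\end{align*}
By construction $V\le0$ at $t=0$, $b''\ge-1$ and $b'\ge-\mu$. Adding the four
lines therefore gives
\begin{equation}\label{basic}
\begin{split}
\|e^{\Phi+b}\sP\psi\|_Q^2\ge{}&\|S_1v\|_Q^2-2\iint_\Sigma\dn\Phi\,|\dn v|^2\\
&+\iint_Q\big(4\Phi''(\nabla v,\nabla v)+2q|\nabla v|^2+Wv^2\big),
\end{split}
\end{equation}
where the function
\begin{equation}\label{W}
W=4\Phi''(\nabla\Phi,\nabla\Phi)-2q|\nabla\Phi|^2+2\nabla\Phi\cdot\nabla q-2q^2
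-\Delta(\Delta\Phi+q)-2\mu q-1
\end{equation}
depends on neither $a$ nor $T$.

\emph{Step 2: choice of $\Phi$ and $q$.} Let $\Gamma_0\subset\partial\Omega$ be
nonempty and relatively open. Enlarge $\Omega$ by pushing a small part of
$\Gamma_0$ outward, and apply Proposition~\ref{facts}(3) with $G_0$ in the added
part. After smoothing, we get $\eta\in C^\infty(\overline\Omega)$ with
$\nabla\eta\ne0$ on $\overline\Omega$ and $\dn\eta<0$ on
$\partial\Omega\setminus\Gamma_0$. Put $\beta=1+\max|\eta''|$, fix $\theta$ with
$4\theta\min|\nabla\eta|^2>10\beta$, and take, following \cite{FI},
\[
\Phi=\tau e^{\theta\eta},\qquad q=3\beta\theta\Phi,\qquad\tau\ge1.
\]
From $\Phi''=\theta^2\Phi\,\nabla\eta\otimes\nabla\eta+\theta\Phi\,\eta''$ we obtain
\[
4\Phi''(\xi,\xi)+2q|\xi|^2\ge2\beta\theta\Phi|\xi|^2,\qquad
W\ge\theta\Phi|\nabla\Phi|^2\big(4\theta|\nabla\eta|^2-10\beta\big)-C\tau^2.
\]
Thus $W\ge\tau^3/C$ for large $\tau$. Set $\rho_1=e^{\Phi+b}$, so that
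$\rho_1\nabla\psi=\nabla v-v\nabla\Phi$. For large $\tau$, \eqref{basic} yields
\begin{equation}\label{global}
\tau^3\|\rho_1\psi\|_Q^2+\tau\|\rho_1\nabla\psi\|_Q^2
\le C\|\rho_1\sP\psi\|_Q^2+C\tau\|\rho_1\dn\psi\|^2_{\Gamma_0\times(0,T)}.
\end{equation}
Here $C$ is independent of $\tau$, and neither $C$ nor the threshold for $\tau$
depends on $a$ or $T$.

If $\Gamma_1$ has an interior point in $\partial\Omega$, choose
$\Gamma_0\subset\Gamma_1$. The last term of \eqref{global} then vanishes, and
$\rho=\rho_1$ works once $C\tau^{-3}\le\delta^2$. The remaining case is proved
in Appendix~\ref{app}.
\end{proof}

\subsection{State Feedback Control}\label{sec:state}

Fix $\mu=L+\kappa+1$ and $\delta=1/(4L)$, and take $\rho$ from
Lemma~\ref{weight}. On $[0,T]$ we use controls from the finite-dimensional space
\[
\mathcal U_N=\operatorname{span}\{t^k\,\dn\phi_j|_{\Gamma_1}:\ 1\le j\le N,\ 2\le k\le N\}.
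\]

\begin{lemma}\label{plan}
There is a constant $C_0$ with the following property. For every $T>0$ and every
sufficiently large $N$, depending on $T$, there is a globally Lipschitz map
$y\mapsto U_y$ from $L^2(\Omega)$ to $\mathcal U_N$, with $U_0=0$, such that the
solution $\zeta$ of \eqref{plant} with initial state $y$ and control $U_y$
satisfies
\begin{equation}\label{planbound}
\|e^{\mu t}\zeta\|_Q\le C_0\|y\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $H$ be $L^2(Q)$ with the norm $\|g\|_H=\|g/\rho\|_Q$. Define
\[
(\sR g)(t)=\int_0^te^{(t-t')\Delta}g(t')\,dt',\qquad \sE U=\sD U-\sR(\sD\dot U).
\]
By \eqref{lifted}, $\zeta$ is the solution with data $y$ and $U\in\mathcal U_N$
exactly when
\begin{equation}\label{duhamel}
\zeta=e^{t\Delta}y+\sR f(\zeta)+\sE U.
\end{equation}
Let $\Pi_N$ be the orthogonal projection of $H$ onto $(\sE\mathcal U_N)^\perp$.
Thus $\Pi_Nw=w+\sE U$, where $U\in\mathcal U_N$ minimizes $\|w+\sE U\|_H$. We
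first show that
\begin{equation}\label{small}
\|\Pi_N\sR\|_{H\to H}\le\frac1{2L}\qquad\text{for large }N.
\end{equation}

The $\Pi_N$ converge strongly to the projection $\Pi$ onto
$\bigcap_N(\sE\mathcal U_N)^\perp$. Let $w=\Pi w$, and let $\psi\in X_T$ solve
$-\sP\psi=w/\rho^2$. Integration by parts and \eqref{lift} give, for $g\in H$
and $U\in\bigcup_N\mathcal U_N$,
\[
\langle w,\sR g\rangle_H=\iint_Q\psi g,\qquad
0=\langle w,\sE U\rangle_H=-\int_0^T\!\!\int_{\Gamma_1}U\,\dn\psi.
\]
The powers $t^2,t^3,\dots$ span a dense subspace of $L^2(0,T)$. Hence, for
almost every $t$, the trace $\dn\psi(t)$ is orthogonal in $L^2(\Gamma_1)$ to
every $\dn\phi_j$. The eigenfunction expansion of $\psi(t)$ converges in
$H^2(\Omega)$, so this trace is orthogonal to itself and vanishes on $\Gamma_1$.
Lemma~\ref{weight} now gives
\[
|\langle w,\sR g\rangle_H|\le\|\rho\psi\|_Q\|g\|_H\le\delta\|w\|_H\|g\|_H,
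\]
that is, $\|\Pi\sR\|_{H\to H}\le1/(4L)$. The operator $\sR$ is compact, since it
maps $H$ boundedly into $H^1(Q)$. Therefore $\Pi_N\sR\to\Pi\sR$ in norm, and
\eqref{small} follows.

Because $f$ acts pointwise, it has Lipschitz constant $L$ on $H$, whatever the
weight. By \eqref{small}, the right side of
\begin{equation}\label{fixed}
\zeta=\Pi_N\big(e^{t\Delta}y+\sR f(\zeta)\big)
\end{equation}
is a contraction in $\zeta$ with constant $1/2$. Its fixed point is Lipschitz in
$y$ and satisfies $\|\zeta\|_H\le2\|\Pi_Ne^{t\Delta}y\|_H$. The difference
$\zeta-e^{t\Delta}y-\sR f(\zeta)$ lies in $\sE\mathcal U_N$. Define $U_y$ by
applying to it a fixed linear right inverse of
$\sE:\mathcal U_N\to\sE\mathcal U_N$. Then \eqref{duhamel} holds, $U_y$ is
Lipschitz in $y$, and $U_0=0$.

Finally, put $g=e^{-\mu t}e^{t\Delta}y$, so that $e^{t\Delta}y=g+\mu\sR g$. By
\eqref{small},
\[
\|\zeta\|_H\le2\Big(1+\frac\mu{2L}\Big)\|g\|_H\le C\|e^{t\Delta}y\|_Q
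\le C(2\lambda_1)^{-1/2}\|y\|.
\]
Since $\rho$ is independent of $T$ and $N$, so is $C$. This proves
\eqref{planbound}.
\end{proof}

For $T>1$, choose $\chi\in C^\infty([0,T];[0,1])$ with $\chi=1$ on $[0,T-1]$,
$\chi=0$ near $T$, and $|\chi'|\le2$. We now compute the control from $N$ modes
of an estimate of the state, and switch it off with $\chi$.

\begin{theorem}\label{period}
There are $T>1$, $N$ and $C$ such that, for all $z^0,\hat z^0\in L^2(\Omega)$,
the solution of \eqref{plant} with $U=\chi U_y$ and $y=P_N\hat z^0$ satisfies
\[
\|z(T)\|\le\tfrac12e^{-\kappa T}\|z^0\|+C\|z^0-\hat z^0\|.
\]
\end{theorem}

\begin{proof}
Let $\zeta$ be as in Lemma~\ref{plan}, and put $\epsilon^0=z^0-\hat z^0$. The
function $w=z-\chi\zeta$ has zero boundary values and solves
\[
\dot w=\Delta w+f(z)-\chi f(\zeta)-\chi'\zeta,\qquad w(0)=(I-P_N)z^0+P_N\epsilon^0.
\]
The source term is at most $L|w|+(2L+2)\mathbf 1_{\{t>T-1\}}|\zeta|$ in absolute
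value. Duhamel's formula and \eqref{planbound} give, with $C_1=(2L+2)e^\mu C_0$,
\[
\|w(t)\|\le e^{-\lambda_{N+1}t}\|z^0\|+\|\epsilon^0\|+C_1e^{-\mu T}\|y\|
+L\int_0^t\|w(t')\|\,dt'.
\]
Since $z(T)=w(T)$ and $\mu-L=\kappa+1$, Gronwall's inequality yields
\[
\|z(T)\|\le\Big(e^{-\lambda_{N+1}T}+\frac{Le^{LT}}{\lambda_{N+1}}\Big)\|z^0\|
+e^{LT}\|\epsilon^0\|+C_1e^{-(\kappa+1)T}\|y\|.
\]
Fix $T>1$ with $C_1e^{-T}\le\frac14$. Then fix $N$ so large that
Lemma~\ref{plan} applies and the bracket is at most $\frac14e^{-\kappa T}$. The
claim follows from $\|y\|\le\|z^0\|+\|\epsilon^0\|$.
\end{proof}

\subsection{Output feedback control}\label{sec:output}

Take $T$ and $N$ from Theorem~\ref{period}. Choose the coefficients of $U_y$ in
the spanning family of $\mathcal U_N$ to depend linearly on $U_y$. For $y=P_Ny$
we can then write $\chi(t)U_y(\cdot,t)=\sum_{j\le N}K_j(t,\bm y_s)\,\dn\phi_j$.
Each $K_j:[0,T]\times\mathbb R^N\to\mathbb R$ is smooth in $t$, is globally
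Lipschitz in $\bm y_s$ uniformly in $t$, and vanishes at $\bm y_s=0$. The
feedback law is
\begin{equation}\label{feedback}
U(x,t)=\sum_{j=1}^NK_j\big(t-kT,\hat{\bm z}_s(kT)\big)\,\dn\phi_j(x),
\qquad kT\le t<(k+1)T,\quad k=0,1,\dots
\end{equation}

\begin{theorem}\label{main}
Let $d\ge1$ and $L>0$ be arbitrary, let $\Gamma_1$ have positive measure, and
assume \eqref{volume}. For all $z^0,\hat z^0\in L^2(\Omega)$, the closed loop
formed by the plant \eqref{plant}, the observer \eqref{observer} and the
nonlinear sampled feedback \eqref{feedback} has a unique classical solution. It
satisfies
\[
\|z(t)\|+\|p(t)\|+\|\hat z(t)\|+\|U(t)\|_{\Gamma_1}
\le Ce^{-\kappa t}\big(\|z^0\|+\|\hat z^0\|\big),\qquad t\ge0,
\]
where $\kappa>0$ is the rate in Theorem~\ref{obs} and $C$ is independent of the
initial data.
\end{theorem}

\begin{proof}
Each piece of \eqref{feedback} is smooth in time, and vanishes together with its
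time derivative at both ends of its interval. The control is therefore
admissible. Proposition~\ref{facts}(2) and Theorem~\ref{obs} give existence and
uniqueness, one interval after another.

Put $a_k=e^{\kappa kT}\|z(kT)\|$. Theorems~\ref{period} and~\ref{obs} give
\[
a_{k+1}\le\tfrac12a_k+C\|z^0-\hat z^0\|,
\]
so $a_k\le C(\|z^0\|+\|\hat z^0\|)$ for all $k$. On $[kT,(k+1)T]$ we have
$\|U\|_{\Gamma_1}+\|\dot U\|_{\Gamma_1}\le C\|\hat z(kT)\|$, and $p(kT)=z(kT)$.
Gronwall's inequality in \eqref{lifted} then gives, on this interval,
\[
\|p(t)\|+\|U(t)\|_{\Gamma_1}\le C\big(\|z(kT)\|+\|\epsilon(kT)\|\big)
\le Ce^{-\kappa t}\big(\|z^0\|+\|\hat z^0\|\big).
\]
The bounds for $z=p+\sD U$ and $\hat z=z-\epsilon$ follow.
\end{proof}

\begin{remark}
If the observer starts from $\hat z^0=0$, Theorem~\ref{main} gives
$\|p(t)\|\le Ce^{-\kappa t}\|p(0)\|$ and $\|z(t)\|\le Ce^{-\kappa t}\|z^0\|$,
which is the form of the estimates in \cite[Theorem 7]{LZHP}. In general the
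term $\|\hat z^0\|$ is necessary, since a wrong estimate can drive the plant
away from $z^0=0$.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

The first example shows that the feedback of \cite{LZHP} has to be replaced. The
second shows that its proof cannot be saved by changing the gain.

\subsection{Failure of the printed gain}

Let $\bm\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and
$G_{jn}=\int_{\Gamma_1}\dn\phi_j\,\dn\phi_n\,d\sigma$. For certain numbers
$k_1,\dots,k_N$, formulas (3.3) and (3.5) of \cite{LZHP} set
\[
U=-\sum_{i,n=1}^N\frac{u_n\,\dn\phi_n}{k_i-\lambda_n},\qquad
\bm B_{jn}=\sum_{i=1}^N\frac{G_{jn}}{(k_i-\lambda_j)(k_i-\lambda_n)},\qquad
\bm C_{jn}=\sum_{i=1}^N\frac{k_i\,G_{jn}}{(k_i-\lambda_j)(k_i-\lambda_n)}.
\]
In this subsection, $p$ and $\hat p$ denote $z$ and $\hat z$ minus the lifting of
$U$ used in \cite{LZHP}. That lifting is linear in $\bm u=(u_1,\dots,u_N)^\top$,
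and formula (3.2) there gives $\hat{\bm p}_s=\hat{\bm z}_s-\bm B\bm u$. The
feedback is
\begin{equation}\label{theirs}
\bm u=-(m\bm B-\bm C)^{-1}(m\bm I-\bm\Lambda)\,\hat{\bm p}_s.
\end{equation}

\begin{proposition}\label{counter}
Let $f(z)=4\lambda_1z$, assume \eqref{volume} with $L=4\lambda_1$, and take
$p(0)=\phi_1$ and $\hat p(0)=0$. For every $N$ and every $m>0$ for which
\eqref{theirs} is defined, any global solution of \eqref{plant},
\eqref{observer}, \eqref{theirs} satisfies $\|z(t)\|\to\infty$.
\end{proposition}

\begin{proof}
We have $(\bm C-\bm\Lambda\bm B)_{jn}=\sum_iG_{jn}/(k_i-\lambda_n)$. Green's
formula thus gives, for $j\le N$,
\[
\dot z_j=(4\lambda_1-\lambda_j)z_j-\int_{\Gamma_1}U\,\dn\phi_j\,d\sigma
=(4\lambda_1-\lambda_j)z_j+\big((\bm C-\bm\Lambda\bm B)\bm u\big)_j.
\]
Inserting $\hat{\bm p}_s=\hat{\bm z}_s-\bm B\bm u$ into \eqref{theirs} gives
$(\bm C-\bm\Lambda\bm B)\bm u=(m\bm I-\bm\Lambda)\hat{\bm z}_s$. Hence
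\[
\dot z_1=(m+2\lambda_1)z_1-(m-\lambda_1)\epsilon_1.
\]
Since $\bm u(0)=0$, we have $z^0=\phi_1$ and $\hat z^0=0$. The energy estimate in
Theorem~\ref{obs} gives $|\epsilon_1|\le1$. Therefore
$\dot z_1\ge(m+2\lambda_1)z_1-(m+\lambda_1)$ with $z_1(0)=1$, and so
\[
\|z(t)\|\ge z_1(t)\ge\frac{\lambda_1}{m+2\lambda_1}\,e^{(m+2\lambda_1)t}.\qedhere
\]
\end{proof}

The discrepancy comes from the modal equation (3.4) of \cite{LZHP}. It contains
the term $-\bm C\bm u$, where \eqref{plant} gives
$(\bm C-2\bm\Lambda\bm B)\bm u$.

\subsection{Why an \texorpdfstring{$L^2$}{L2} Lipschitz bound is not enough}

Take $\psi\in C_c^\infty(\Omega)$ with $\|\psi\|=1$, and replace $f(z)$ in
\eqref{plant} by $F(z)=-\langle z,\Delta\psi\rangle\psi$. This map is globally
Lipschitz on $L^2(\Omega)$ and $F(0)=0$. For every boundary control,
\[
\frac d{dt}\langle z,\psi\rangle=\langle z,\Delta\psi\rangle+\langle F(z),\psi\rangle=0,
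\]
so the system cannot be stabilized. Hence no argument that uses only
$\|f(z)-f(\tilde z)\|\le L\|z-\tilde z\|$, as that of \cite{LZHP} does, can cover
all $L$. Our proof uses the pointwise action of $f$ in \eqref{fixed}.

\section{Conclusion}\label{sec:end}

Under the volume condition \eqref{volume}, the observer of \cite{LZHP} and a
nonlinear sampled feedback of finitely many modes stabilize \eqref{plant}. This
holds for every Lipschitz constant, in every dimension, and from every boundary
set of positive measure. Two questions remain:
\begin{itemize}
\item[(1)] Can a static linear gain stabilize \eqref{plant} for each globally
Lipschitz $f$? Proposition~\ref{counter} rules out only the gain \eqref{theirs}.
\item[(2)] How large must $N$ be? The compactness argument behind \eqref{small}
gives no bound.
\end{itemize}

\appendix
\section{Control sets with empty interior}\label{app}

We finish the proof of Lemma~\ref{weight}. Assume $d\ge2$, since for $d=1$ every
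subset of $\partial\Omega$ is relatively open. We apply \eqref{basic} a second
time, near a density point of $\Gamma_1$, to remove the last term of
\eqref{global}. The weight is a convexified logarithm, of the kind used in
\cite{EV}. Combining a density point with a Sobolev inequality is a classical
device; see \cite{dFG}.

Place the origin at a density point of $\Gamma_1$, put $\bm e=\bm n(0)$, and let
$B_R$ be the ball of radius $R$ about the origin. There is $C_\Omega$ with
$|x\cdot\bm n(x)|\le C_\Omega|x|^2$ on $\partial\Omega$. For small $r>0$, the
distance $s=|x-r\bm e|$ satisfies $s\ge r$ on $\overline\Omega$, and hence
$|x|\le2s$. Define
\[
\varphi=-\log s+s-(8C_\Omega+2)\,x\cdot\bm e,\qquad\Phi=\tau\varphi,\qquad
q=2\tau s^{-2}(1-s).
\]

\medskip\noindent\emph{Claim.} There is $R>0$ such that, for all large $\tau$,
all $r\le r_0(\tau)$, all $a$ allowed in \eqref{basic} and all $T$,
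\begin{equation}\label{local}
\tau^3\|e^{\Phi+b}\psi\|_Q^2+\tau\|e^{\Phi+b}\dn\psi\|_\Sigma^2\le\|e^{\Phi+b}\sP\psi\|_Q^2
\end{equation}
whenever $\psi\in X_T$ is supported in $B_R$ and $\dn\psi=0$ on
$\Gamma_1\times(0,T)$.

\medskip\noindent\emph{Step 1: the terms of \eqref{basic}.} Take $r<R\le1/4$,
with $\bm e\cdot\bm n\ge1/2$ on $\partial\Omega\cap B_R$. On that set
\[
\dn\varphi=-(1-s)s^{-2}(x-r\bm e)\cdot\bm n-(8C_\Omega+2)\,\bm e\cdot\bm n\le rs^{-2}-1.
\]
Let $\partial_s$ be the radial derivative about $r\bm e$. The Hessian of
$\varphi$ has radial eigenvalue $s^{-2}$ and tangential eigenvalue
$-(1-s)s^{-2}$. Also $\partial_s\varphi=-s^{-1}+O(1)$, and the tangential part
of $\nabla\varphi$ is bounded. With $\gamma=(d-4)/2$ we find in
$\Omega\cap B_R$, uniformly in $r$,
\begin{align*}
4\Phi''(\nabla v,\nabla v)+2q|\nabla v|^2&=\tau(8-4s)s^{-2}|\partial_sv|^2,\\
4\Phi''(\nabla\Phi,\nabla\Phi)-2q|\nabla\Phi|^2&=\tau^3\big(4s^{-3}+O(s^{-2})\big),\\
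2\nabla\Phi\cdot\nabla q-2q^2&=O(\tau^2s^{-3}),\\
-\Delta(\Delta\Phi+q)&=-8\tau\gamma^2s^{-4}+O(\tau s^{-3}).
\end{align*}
The negative term of order $s^{-4}$ is removed by Hardy's identity. Expanding
the square and integrating the cross term along rays gives
\[
\int_\Omega\frac{8-4s}{s^2}\Big|\partial_sv+\frac{\gamma v}s\Big|^2
=\int_\Omega\Big(\frac{8-4s}{s^2}|\partial_sv|^2-\frac{8\gamma^2}{s^4}v^2+O(s^{-3})\,v^2\Big).
\]
Fix $R$ small. For large $\tau$, \eqref{basic} then yields
\begin{equation}\label{almost}
\|e^{\Phi+b}\sP\psi\|_Q^2\ge\tau^3\|v\|_Q^2+\tau\|\dn v\|_\Sigma^2+\int_0^T(J-2\tau I)\,dt,
\end{equation}
where
\[
J=\|S_1v\|^2+\big\|s^{-1}(\partial_sv+\gamma v/s)\big\|^2,\qquad
I=\int_{\Gamma_2\cap\{s^2\le2r\}}rs^{-2}|\dn v|^2\,d\sigma.
\]
Here we used that $\dn v=0$ on $\Gamma_1$ and that $1-rs^{-2}\ge1/2$ for $s^2>2r$.

\medskip\noindent\emph{Step 2: $2\tau I\le J$ for small $r$.} Fix $t$ and put
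$u=(r/s)^{1/2}v$. Constants $C_\tau$ may depend on $\tau$, but not on $r$, $a$,
$t$ or $T$. Extend $v$ by zero. On almost every ray from $r\bm e$, the function
$w=s^\gamma v$ vanishes for $s\le r$, so
$w(s)^2\le\log(s/r)\int_r^\infty|w'(s')|^2s'\,ds'$. Multiply by $rs^{-2}$ and
integrate in $s$ and over directions. Since
$\int_r^\infty rs^{-2}\log(s/r)\,ds=1$, we get
\[
\|s^{-2}u\|^2\le J.
\]
Put $\nu=b'(t)+\mu\ge0$. The definition of $S_1$, with $r/s\le1$ and
$|\nabla\Phi|^2+q+\mu\le C_\tau s^{-2}$, gives
\[
\|\Delta u\|\le\|\Delta u-\nu u\|\le\|S_1v\|+C_\tau\big(\|s^{-1}\nabla u\|+\|s^{-2}u\|\big).
\]
Integration by parts gives
$\|s^{-1}\nabla u\|^2\le\|s^{-2}u\|\,\|\Delta u\|+|d-4|\,\|s^{-2}u\|^2$. These
three bounds and elliptic regularity imply
\begin{equation}\label{H2}
\|u''\|^2+\|s^{-1}\nabla u\|^2\le C_\tau J.
\end{equation}

For $0<\ell\le1$, the trace embedding
$H^1(\Omega/\ell)\to L^{2d/(d-1)}(\partial\Omega/\ell)$ holds with a uniform
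constant. By H\"older's inequality and scaling, for measurable
$E\subset\partial\Omega$ and $g\in H^1(\Omega)$,
\[
\frac1\ell\int_E|g|^2\,d\sigma\le C\Big(\frac{\sigma(E)}{\ell^{d-1}}\Big)^{1/d}
\big(\|\nabla g\|^2+\ell^{-2}\|g\|^2\big).
\]
Apply this for dyadic $\ell\le\sqrt{2r}$ to
$E=\Gamma_2\cap\{\ell\le s<2\ell\}\subset B_{4\ell}$ and
$g=\chi_0(s/\ell)\nabla u$, where $\chi_0\in C_c^\infty((1/2,4))$ equals $1$ on
$[1,2]$. On the boundary $rs^{-2}|\dn v|^2=s^{-1}|\nabla u|^2$. Summing over
$\ell$ and using \eqref{H2}, we obtain
\[
I\le C_\tau\,\omega(r)^{1/d}J,\qquad
\omega(r)=\sup_{0<\ell\le\sqrt{2r}}\frac{\sigma(\Gamma_2\cap B_{4\ell})}{\ell^{d-1}}.
\]
The origin is a density point of $\Gamma_1$, so $\omega(r)\to0$ as $r\to0$.
Together with \eqref{almost}, this proves the Claim.

\medskip\noindent\emph{Step 3: adding the two weights.} Choose
$\vartheta\in C_c^\infty(B_R)$ equal to $1$ on $B_{R/2}$. There are $c_0$ and
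$0<R_1\le R/4$ such that, for all small $r$,
\[
\varphi\le c_0\ \text{ on }\overline\Omega\cap(B_R\setminus B_{R/2}),\qquad
\varphi\ge c_0+1\ \text{ on }\overline\Omega\cap B_{R_1}.
\]
Use \eqref{global} with $\Gamma_0=\partial\Omega\cap B_{R_1}$, and put
$c_1=1+\max e^{\theta\eta}$. Given a large $\tau$, choose a small
$r\le r_0(c_1\tau)$. Then choose $a$ large enough for both of the weights
\[
\rho_1=\exp(\tau e^{\theta\eta}+b),\qquad\rho_2=\exp\big(c_1\tau(\varphi-c_0)+b\big).
\]
We have $\rho_2\le\rho_1$ on the support of $\nabla\vartheta$, and
$\rho_2\ge\rho_1$ on $\Gamma_0$.

Let $\psi$ be as in Lemma~\ref{weight}. Apply \eqref{local} to $\vartheta\psi$,
with $c_1\tau$ in place of $\tau$, and multiply by $e^{-2c_0c_1\tau}$. This gives
\[
\tau^3\|\vartheta\rho_2\psi\|_Q^2+\tau\|\rho_1\dn\psi\|^2_{\Gamma_0\times(0,T)}
\le2\|\vartheta\rho_2\sP\psi\|_Q^2+C\big(\|\rho_1\psi\|_Q^2+\|\rho_1\nabla\psi\|_Q^2\big),
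\]
with $C$ independent of $\tau$. Add a fixed large multiple of this inequality to
\eqref{global}. The boundary term of \eqref{global} is absorbed, and for large
$\tau$ so are the last two terms above. With
$\rho=(\rho_1^2+\vartheta^2\rho_2^2)^{1/2}$ we are left with
\[
\tau^3\|\rho\psi\|_Q^2\le C\|\rho\,\sP\psi\|_Q^2,
\]
where $C$ is independent of $\tau$ and $T$. The weight $\rho$ is $e^{b(t)}$ times
a positive continuous function on $\overline\Omega$. Choosing $\tau$ with
$C\tau^{-3}\le\delta^2$ completes the proof of Lemma~\ref{weight}. \qed

\end{document}
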